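# How Many Fixed Strategies Does It Take to Learn a Multi-Level Nested-Logit Attacker?

Claude

*Autonomous unpublished manuscript*

## Abstract

Three defender strategies suffice to learn a nested-logit attacker whose rationality parameters are known. We determine how far this extends when the parameters are unknown and the nests form a known tree of any depth. Utilities are linear and nonincreasing in coverage, with no prior bound on their size. The strategies are fixed deterministically in advance, and the sample size may depend on the attacker only through the smallest attack probability under these strategies. With $N$ targets, $(1+o(1))\log N/\log\log N$ strategies suffice on every tree and are necessary on balanced binary trees. If any two strategies must differ at every target, as in the original three-strategy theorems, the worst case over trees becomes $\log_2 N\pm O(\log\log N)$. Our designs also learn the rationality parameters at rate $m^{-1/2}$ from $m$ samples when the utility slopes are bounded away from zero.

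## 1 Learning Attackers from Few Strategies

In a Stackelberg security game, changing the deployed strategy is expensive, because the attacker needs time to observe it. Haghtalab et al. [4] showed that a logit attacker with linear utilities can be learned from three strategies, however many targets there are. The strategies need only satisfy geometric conditions, so one triple serves for every attacker. The attacker enters the sample bound only through $\rho$, the smallest probability with which a target is attacked.

Ling and Oh [7] extended this theorem to the two-level nested logit (NL) model with known rationality parameters $\gamma$. They also gave a formula for $\gamma$ in terms of the same three responses. Its denominator depends on the attacker, and they assume that it is bounded away from zero. The convergence analysis of that formula is left unfinished.

We ask whether a good choice of strategies can remove such nondegeneracy assumptions, and at what cost when nests contain further nests. A parameter count suggests no cost. A binary hierarchy on $N$ targets has $3N-3$ free parameters, and three strategies reveal $3(N-1)$ probabilities.

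Related work counts experiments in other settings. Wu et al. [9] treat logit followers in general Stackelberg games. Benson et al. [2] recover an unknown nesting tree from quadratically many oracle queries. Li et al. [6] show that logarithmically many price experiments can suffice for structured elasticity matrices. Closest to our counting results, Yu, Ma and Zhao [10] prove that $\Theta(\log N)$ assortments identify an unknown nest partition, with a general position assumption for the upper bound. Their lower bound rests on each item being either offered or withheld. Here the tree is known and coverage is a real number, so that argument is unavailable. We know of no earlier lower bound in this setting that grows with $N$.

Our first contribution is to show that no constant number of fixed strategies suffices. On a binary tree with 32 targets, every triple allowed by [4, 7] already fails. The obstruction depends only on how each target *ranks* the strategies, so tuning the numerical coverages cannot remove it. Our second contribution is a pair of designs that match the lower bounds, including the leading constants, with explicit convergence rates.

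## 2 Multi-level nested logit models

Let $\mathcal T$ be a rooted ordered tree of height $h$. Its $N$ leaves are the *targets*. Its inner nodes are the *nests*, each with at least two children. We write $t\in A$ when $t$ is a target in the subtree of node $A$. A strategy is a coverage vector $\mathbf x\in[0,1]^N$.

An *attacker* has utilities $u_t(x_t)=w_tx_t+c_t$ with $w_t\le0$, and a rationality parameter $\gamma_\tau$ for each nest $\tau$. The root has $\gamma=1$, and $\gamma$ is nondecreasing away from the root. This is the usual random utility condition [8]. Define values by $V_t(\mathbf x)=u_t(x_t)$ and

$$V_\tau(\mathbf x)=\frac1{\gamma_\tau}\log\sum_{C\text{ child of }\tau}\exp\big(\gamma_\tau V_C(\mathbf x)\big).\tag{1}$$

The attacker walks down from the root, moving from $\tau$ to its child $C$ with probability

$$D^{\mathbf x}(C\mid\tau)=\exp\big(\gamma_\tau(V_C(\mathbf x)-V_\tau(\mathbf x))\big).\tag{2}$$

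The resulting distribution on targets is $D^{\mathbf x}$. The case $h=2$ is the model of [7], except that [7] leaves the signs of the slopes free.

By (2), $u_t(x_t)-V_{\rm root}(\mathbf x)$ is the sum of $\gamma_\tau^{-1}\log D^{\mathbf x}(C\mid\tau)$ along the path to $t$. This is the inversion formula of Berry [3]. When $\gamma$ is known, utility differences are therefore observable, and the three-strategy method of [4] applies on any tree. From now on $\mathcal T$ is known, while $\mathbf w$, $\mathbf c$ and $\gamma$ are not.

A *design* is a list of strategies $\mathbf x^1,\dots,\mathbf x^k$. It is *separated* if $x^i_t\ne x^j_t$ for all $t$ and all $i\ne j$, which is the hypothesis $\nu>0$ of [4, 7]. An attacker is *$\rho$-mixed* on the design if $D^{\mathbf x^j}(t)\ge\rho$ for all $j$ and $t$.

A design *learns* $\mathcal T$ if, for all $\rho,\epsilon,\delta>0$, there are a sample size $m$ and an estimator with the following property. For every $\rho$-mixed attacker, given $m$ independent attacks per strategy, the estimator predicts $D^{\mathbf x}$ for all $\mathbf x$ within total variation distance $\epsilon$, with probability at least $1-\delta$. Let $k(\mathcal T)$ be the least size of such a design, and $k_{\rm sep}(\mathcal T)$ the least size of a separated one.

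Two attackers are *twins* for a design if:

- they respond identically to all its strategies;
- their responses to some other strategy are at total variation distance at least $1/3$;
- their utilities do not differ merely by a common constant.

A design that has twins does not learn $\mathcal T$. It cannot recover the utilities either, even from exact probabilities.

## 3 The Number of Strategies in NL Models

**Theorem 1.** *Let $\mathcal T$ have $N$ targets and height $h$.*

*(a) If $R\ge2$ and $d$ are integers with $R^d\ge\min(N,2^h)$, then $k(\mathcal T)\le R+d$.*

*(b) If $\mathcal T$ is binary and $N>hk^{k+1}$, then every design of size $k$ has twins.*

*Consequently, the maximum of $k(\mathcal T)$ over trees with $N$ targets is*

$$(1+o(1))\frac{\log N}{\log\log N},$$

*and binary trees of height $N^{o(1)}$ all have this asymptotic value.*

To obtain the last statement, take $R=\lceil\log N/(\log\log N)^2\rceil$ and $d=\lceil\log N/\log R\rceil$ in (a). By (b), learning a binary tree requires $(k+1)\log k\ge\log(N/h)$.

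**Theorem 2.** *The maximum of $k_{\rm sep}(\mathcal T)$ over trees with $N$ targets is $\log_2N\pm O(\log\log N)$. The lower bound is witnessed by twins whose slopes are all strictly negative.*

The twins in Theorem 1(b) may have some zero slopes. Excluding these does not restore a constant bound.

**Theorem 3.** *On the complete binary tree of height $h$, there are twins with strictly negative slopes for*

*(a) every separated design of size $3$, if $h\ge5$;*

*(b) every design of size $k$, if $h\ge2k^3$.*

This section proves the lower bounds. The designs are given in Section 4, and their convergence proof is in the Appendix.

### 3.1 Hiding a rationality parameter

Suppose the two children of a nest have equal values under every deployed strategy. The attacker then splits evenly between them, whatever the rationality of that nest. We give a combinatorial condition under which this can happen.

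Fix a design of size $k$. The *levels* of a target $t$ are the classes into which equality of $x_t^j$ partitions $\{1,\dots,k\}$, listed by increasing coverage. Let $L_t\subseteq\mathbb R^k$ be the span of their indicator vectors, and let $L_A=\sum_{t\in A}L_t$.

For a nonempty sequence of sets $(S_1,\dots,S_r)$, write $F_i=\operatorname{span}(\mathbf 1_{S_1},\dots,\mathbf 1_{S_i})$ and $F_0=\{0\}$. The sequence is a *signature* of a node $A$ if there are distinct targets $t_1,\dots,t_r\in A$ such that, for each $i$:

1. $S_i$ is the first level of $t_i$ whose indicator lies outside $F_{i-1}$;
2. $L_{t_i}\subseteq F_r$.

A signature of a node is also a signature of each of its ancestors.

**Lemma 4.** *Suppose a nest $\tau$ has exactly two children $A$ and $B$, and they share a signature. Then the design has twins. If $L_\tau\subseteq F_r$, all their slopes can be taken strictly negative.*

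*Proof.* **Step 1: matching the witnesses.** Let $t_i\in A$ and $t_i'\in B$ witness the signature. Let $\bar x_i$ be the coverage of $t_i$ on $S_i$, and put

$$f_i(a)=\big(\exp(-a(x^j_{t_i}-\bar x_i))\big)_{j=1}^k\in L_{t_i}\subseteq F_r.$$

Define $f_i'(a)$ from $t_i'$ in the same way. Expand $f_i(a)$ in the level indicators of $t_i$. The indicators before $S_i$ lie in $F_{i-1}$, the coefficient of $\mathbf 1_{S_i}$ is $1$, and the later coefficients tend to $0$ as $a\to\infty$. Hence

$$f_i(a)\to\mathbf 1_{S_i}\quad\text{and}\quad f'_i(a)\to\mathbf 1_{S_i}\qquad\text{in }F_r/F_{i-1}.\tag{3}$$

We prove the following by downward induction on $i$. There are $a_i,\dots,a_r>0$ such that $(f_l(a_l))_{l\ge i}$ and $(f'_l(a_l))_{l\ge i}$ are bases of $F_r/F_{i-1}$, and some vector $y$ has positive coordinates in both.

For $i=r+1$ there is nothing to prove. The claim for $i+1$ supplies positive $\lambda_l,\lambda'_l$ and a real $s$ with

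$$\sum_{l>i}\lambda_lf_l(a_l)=s\mathbf 1_{S_i}+\sum_{l>i}\lambda'_lf'_l(a_l)\pmod{F_{i-1}}.$$

Adjoining $\mathbf 1_{S_i}$ to either family gives a basis of $F_r/F_{i-1}$. For $M>|s|$, the vector $y=M\mathbf 1_{S_i}+\sum_{l>i}\lambda_lf_l(a_l)$ has positive coordinates in both. These conditions are open, so by (3) they persist when $\mathbf 1_{S_i}$ is replaced in the two bases by $f_i(a_i)$ and $f_i'(a_i)$, with $a_i$ large. This proves the claim.

At $i=1$ we have two exact expansions of one vector $y\in\mathbb R^k$. Fix $j_0\in S_1$. In this last step, take $M$ and then $a_1\ge6$ so large that the term of $t_1$ contributes more than $19/20$ of $y_{j_0}$.

**Step 2: adding the other targets.** For each remaining $t\in\tau$, set $a_t=1$ if $L_t\subseteq F_r$, and $a_t=0$ otherwise. In both cases $(e^{-a_tx_t^j})_j\in F_r$, because $F_r\supseteq L_{t_1}$ contains the constant vectors. Give these vectors a small positive weight. After the new terms on either side are subtracted from $y$, the result still has positive coordinates in that side's basis.

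We thus have positive weights $\lambda_t$ for which

$$Z_A(\mathbf x)=\sum_{t\in A}\lambda_te^{-a_tx_t}\qquad\text{and}\qquad Z_B(\mathbf x)=\sum_{t\in B}\lambda_te^{-a_tx_t}$$

agree on the design, and $t_1$ still contributes more than $19/20$ of $Z_A(\mathbf x^{j_0})$. Obtain $\mathbf x^*$ from $\mathbf x^{j_0}$ by moving the coverage of $t_1$ by $1/2$, in a direction that stays in $[0,1]$. Its term is multiplied by at least $e^3$ or by at most $e^{-3}$, so

$$Z_A(\mathbf x^*)/Z_B(\mathbf x^*)\notin[1/9,\,9].\tag{4}$$

**Step 3: the attackers.** Let $\Gamma>1$. The first attacker has rationality $\Gamma$ at all nests strictly below $\tau$, and $1$ elsewhere. Its utilities are $(\log\lambda_t-a_tx_t)/\Gamma$ for $t\in\tau$, and $-x_t-M'$ for $t\notin\tau$. The second is obtained by raising $\gamma_\tau$ to $\Gamma$ and adding $(1-1/\Gamma)\log2$ to every utility in $\tau$.

Both attackers behave identically inside $A$ and inside $B$. On the design, both split evenly between $A$ and $B$, and both have $V_\tau=\Gamma^{-1}\log Z_A+\log2$. Their responses to the design therefore coincide.

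At $\mathbf x^*$, the second attacker has $D(A\mid\tau)\notin[0.1,0.9]$ by (4). For the first, this probability tends to $1/2$ as $\Gamma\to\infty$. Choose $\Gamma$ large, and then $M'$ so large that both attackers reach $\tau$ with probability close to $1$. Their responses at $\mathbf x^*$ are then at distance at least $1/3$.

If $\tau$ is not the root, the utilities have been shifted inside $\tau$ only. If $\tau$ is the root, normalize the second attacker by multiplying its utilities by $\Gamma$ and dividing its rationality parameters by $\Gamma$. This preserves its responses and changes the slope of $t_1$. In both cases the attackers are twins. If $L_\tau\subseteq F_r$, every $a_t$ is positive. □

### 3.2 Lower bounds for arbitrary designs

*Proof of Theorem 1(b).* There are at most $k^k$ possible lists of levels, so more than $hk$ targets have the same list. Mark them, and walk down from the root, always entering a child with the most marks. If the other child always had at most $k-1$ marks, there would be at most $(k-1)h+1\le hk$ marks in total. So some nest has at least $k$ marks in each child. The common list of levels is a signature of both children, and Lemma 4 applies. □

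For the remaining bounds we build signatures greedily. Suppose $A$ contains $k$ disjoint subtrees, each with span $L_A$. While $F_{i-1}\ne L_A$, take a target $t_i$ in the $i$-th subtree with $L_{t_i}\not\subseteq F_{i-1}$, and let $S_i$ be its first level whose indicator lies outside $F_{i-1}$. After at most $k$ steps this gives a signature of $A$ with $F_r=L_A$.

*Proof of Theorem 3(b).* Let $s=k^2+1+\lceil\log_2k\rceil\le2k^2$. Start at the root. Whenever the current node has a descendant $s$ edges below it with a strictly smaller span, move there. Dimensions lie between $1$ and $k$, so there are at most $k-1$ moves. We stop at a node $\tau$ of height at least $s$, all of whose descendants $s$ edges below have span $L_\tau$.

Each of the $2^{k^2+1}$ nodes lying $k^2+1$ edges below $\tau$ contains at least $k$ of those descendants. It therefore has a signature with $F_r=L_\tau$. There are at most $2^{k^2}$ sequences of at most $k$ nonempty subsets of $\{1,\dots,k\}$, so two of these nodes share such a signature. Apply Lemma 4 at their lowest common ancestor. □

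### 3.3 Lower bounds for separated designs

In a separated design all levels are singletons and $L_t=\mathbb R^k$. Any $k$ targets $t_1,\dots,t_k$ then give a signature that is a permutation $(j_1,\dots,j_k)$. Here $j_i$ is the strategy outside $\{j_1,\dots,j_{i-1}\}$ that covers $t_i$ least. Since $F_k=\mathbb R^k$, Lemma 4 yields strictly negative slopes.

*Proof of Theorem 3(a).* Each of the eight nodes at depth $3$ contains at least four targets. There are six permutations, so two of these nodes share a signature. Apply Lemma 4 at their lowest common ancestor. □

A different tree gives a stronger bound, because a signature can be assembled from parts of other signatures. Orderings generate an antimatroid by the same kind of recombination [5].

*Proof of the lower bound in Theorem 2.* Let $N\ge k^22^k$. Divide the targets into $k2^{k-1}+1$ binary trees $G_1,G_2,\dots$, each with at least $k$ targets. Put $P_1=G_1$, and let $P_l$ be a nest with children $P_{l-1}$ and $G_l$. The last $P_l$ is the root.

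Given a separated design of size $k$, build a signature in each $G_l$. Mark its $i$-th witness with the pair $(\{j_1,\dots,j_{i-1}\},j_i)$. There are only $k2^{k-1}$ possible pairs, so for some $l>1$ every pair used in $G_l$ already occurs in $P_{l-1}$.

Choose a target of $P_{l-1}$ carrying each of these $k$ pairs. The chosen targets are distinct, since no target carries two pairs. They witness the signature of $G_l$ in $P_{l-1}$, so Lemma 4 applies at $P_l$. The same tree defeats smaller separated designs by the same argument. Finally, take $k=\lfloor\log_2N-2\log_2\log_2N\rfloor$. □

## 4 Designs for unknown rationality parameters

Both of our designs contain the constant strategies $\mathbf 0$ and $\mathbf 1$. As in [7], we work with the rescaled change in a nest's value,

$$\beta_A(\mathbf x)=\gamma_A\big(V_A(\mathbf 0)-V_A(\mathbf x)\big).$$

For a target, put $\beta_t(\mathbf x)=x_t$. By (1), $V_A$ is convex, so $\beta_A$ is concave. Differentiation gives

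$$\frac{\partial\beta_A}{\partial x_t}=g_tD^{\mathbf x}(t\mid A),\qquad 0\le\beta_A(\mathbf x)\le\beta_A(\mathbf 1)\le\sum_{t\in A}g_t,\tag{5}$$

where $g_t=\gamma_A|w_t|$ if $A$ is a nest and $g_t=1$ if $A=t$.

The formula for $\gamma$ in [7] needs the $\beta$ vectors of two sibling nests to be linearly independent. We make a quantitative version of this a property of the design. Call a design *$K$-rigid at $\rho$* if, for every $\rho$-mixed attacker, every nest with first two children $A,B$, and all real $\alpha,\alpha'$,

$$\max\{|\alpha|\beta_A(\mathbf 1),\,|\alpha'|\beta_B(\mathbf 1)\}\le K\zeta,\qquad \zeta:=\max_j|\alpha\beta_A(\mathbf x^j)-\alpha'\beta_B(\mathbf x^j)|.\tag{6}$$

**Theorem 5.** *Suppose a design of size $k$ contains $\mathbf 0$ and $\mathbf 1$ and is $K$-rigid at $\rho$, with $K\ge2$. Let $\epsilon,\delta\in(0,1)$. For every $\rho$-mixed attacker,*

$$m=O\!\left(\frac{(4K)^{2h}}{\rho\epsilon^2}\log\frac{Nk}{\delta}\right)$$

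*attacks per strategy yield, with probability at least $1-\delta$, an estimated attacker with $|\log\hat D^{\mathbf x}(t)-\log D^{\mathbf x}(t)|\le\epsilon$ for all $\mathbf x$ and $t$.*

*If also $w_t\le-\omega$ for all $t$, where $\omega\ge\epsilon$, then every $1/\gamma_\tau$ and every $w_t$ is estimated within relative error $\epsilon/\omega$. With both attackers normalized by $V_{\rm root}(\mathbf 0)=0$, every $c_t$ is estimated within $\epsilon+(\epsilon/\omega)\log(1/\rho)$.*

The proof is in Section 6.2. The first conclusion bounds the total variation distance by $1-e^{-\epsilon}\le\epsilon$. Thus the upper bounds follow from designs that are rigid at every $\rho$.

If $\alpha\alpha'\le0$, the strategy $\mathbf 1$ gives (6) with $K=1$. We may therefore assume $\alpha,\alpha'>0$. The same strategy shows that the two terms on the left of (6) differ by at most $\zeta$, so it suffices to bound one of them.

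### 4.1 The digit design

Give the targets integer labels in $[0,R^d)$ such that, at every nest, all labels in the first child are smaller than all labels in the second. If $R^d\ge N$, number the targets from left to right. If $R^d\ge2^h$, write the path to each target as an $h$-bit number, using $0$ for a first child and $1$ for any other child, and padding on the right with zeros.

The design has $R+d$ strategies:

- for $r=0,\dots,R-1$, cover every target with probability $r/(R-1)$;
- for $i=1,\dots,d$, cover $t$ with probability $\ell_i(t)/(R-1)$, where $\ell_i(t)$ is the $i$-th most significant base-$R$ digit of its label.

Digit encodings also underlie the assortments of [10]. Here one strategy carries a whole digit, and the constant strategies provide a scale against which it is read.

**Lemma 6.** *The digit design is $2(R/\rho)^d$-rigid at $\rho$.*

*Proof.* Put $\mu_t=\alpha g_t$ for $t\in A$ and $\mu_t=\alpha'g_t$ for $t\in B$. Let $b$ be the largest label in $A$, with digits $b_1,\dots,b_d$. Let $M_i$ be the total $\mu$-weight of the targets whose labels differ from $b$ within the first $i$ digits. Thus $M_0=0$.

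Let $\mathbf p$ be the $i$-th digit strategy, and let $\mathbf q$ be the constant strategy with coverage $b_i/(R-1)$. Concavity and (5) give

$$\begin{aligned}2\zeta&\ge\alpha\big(\beta_A(\mathbf q)-\beta_A(\mathbf p)\big)+\alpha'\big(\beta_B(\mathbf p)-\beta_B(\mathbf q)\big)\\&\ge\sum_{t\in A}\mu_tD^{\mathbf q}(t\mid A)(q_t-p_t)+\sum_{t\in B}\mu_tD^{\mathbf p}(t\mid B)(p_t-q_t).\end{aligned}$$

A target agreeing with $b$ through digit $i$ contributes $0$. One that differs before digit $i$ contributes at least $-\mu_t$. One that first differs at digit $i$ contributes at least $\rho\mu_t/(R-1)$, because labels in $A$ are at most $b$ and labels in $B$ exceed $b$. Hence

$$2\zeta\ge\frac{\rho}{R-1}(M_i-M_{i-1})-M_{i-1},$$

which gives $M_i+2\zeta\le(R/\rho)(M_{i-1}+2\zeta)$. Every label in $B$ differs from $b$, so

$$\alpha'\beta_B(\mathbf 1)\le M_d\le2(R/\rho)^d\zeta-2\zeta.\qquad\square$$

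Together with Theorem 5, this proves Theorem 1(a).

### 4.2 The separated design

The digit design relies on ties. Without ties we use the following lemma, proved in Section 6.1.

**Lemma 7.** *For every tree with $N$ targets, there are a set $\Omega$ of size $\log_2N+O(\log\log N)$ and, for each target, a linear order on $\Omega$, with the following property. For every nest with first two children $A,B$, there is a nonempty $S\subseteq\Omega$ in which no element comes first both for a target of $A$ and for a target of $B$.*

Let $Q=2|\Omega|$. For $j\in\Omega$, set $x^j_t=1-Q^{-r}$, where $r\ge1$ is the position of $j$ in the order of $t$. Adding $\mathbf 0$ and $\mathbf 1$ gives a separated design of size $|\Omega|+2$.

**Lemma 8.** *This design is $(3Q^{|\Omega|}/\rho)$-rigid at $\rho$.*

*Proof.* Put $\kappa=\rho Q^{-|\Omega|}$. Take $S$ from Lemma 7, and let $\bar{\mathbf x}$ be the average of the strategies in $S$.

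Suppose $j\in S$ is not first in $S$ for $t$, and let $r$ be the position of the element that is. Then $1-x_t^j\le Q^{-r-1}$, while $1-\bar x_t\ge Q^{-r}/|\Omega|=2Q^{-r-1}$. So $x^j_t-\bar x_t\ge Q^{-|\Omega|}$. If $j$ is first for no target of $A$, concavity and (5) now give

$$\beta_A(\mathbf x^j)\ge\beta_A(\bar{\mathbf x})+\kappa\sum_{t\in A}g_t\ge\min_{i\in S}\beta_A(\mathbf x^i)+\kappa\beta_A(\mathbf 1).\tag{7}$$

The same statement holds for $B$.

Choose $j\in S$ minimizing $\beta_B(\mathbf x^j)$. If $j$ is first for no target of $B$, then (7) for $B$ gives $\beta_B(\mathbf 1)=0$. Otherwise $j$ is first for no target of $A$, and

$$\kappa\alpha\beta_A(\mathbf 1)\le\alpha\beta_A(\mathbf x^j)-\min_{i\in S}\alpha\beta_A(\mathbf x^i)\le\alpha'\beta_B(\mathbf x^j)-\min_{i\in S}\alpha'\beta_B(\mathbf x^i)+2\zeta=2\zeta.$$

In both cases (6) holds with $K=2/\kappa+1\le3/\kappa$. □

Together with Theorem 5, this completes the proof of Theorem 2.

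## 5 Discussion

Separation looks like a harmless conditioning assumption in the three-strategy theorems. With unknown rationality on general trees, it increases the worst-case number of strategies by a factor of order $\log\log N$.

The lower bounds on learning survive if we require all slopes to be negative and $\gamma$ to increase strictly down the tree. Such attackers are dense, and responses are continuous in the parameters. For any fixed $m$, a small perturbation of $\rho$-mixed twins therefore gives two $\rho/2$-mixed attackers of this kind. Their sample distributions are arbitrarily close, while their responses at $\mathbf x^*$ remain at distance at least $0.3$.

The designs can also respect a resource budget. Multiply every strategy by a factor $s\in(0,1]$. Concavity gives $\beta_C(\mathbf 1)\le\beta_C(s\mathbf 1)/s$, so the proofs go through with $K/s$ in place of $K$.

Several limits remain.

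- The twins are chosen after the design, and their parameters may be large. We prove no lower bound for randomized or adaptive designs, or for designs that use a prior bound on the parameters.
- Suppose ties are allowed and the sample size may depend on a positive lower bound for $|w_t|$. Then our lower bound is only the $\Omega((\log N)^{1/3})$ of Theorem 3(b).
- The lower bounds also apply when slopes have arbitrary signs, as in [7]. The upper bounds use $w_t\le0$.
- The sample bound is exponential in $h$, and we do not show that the estimator is computationally efficient. For $h=2$, taking $R=d=2$ gives a rate for $\gamma$ from four strategies that is polynomial in $1/\rho$. This does not analyze the particular three-strategy estimator of [7].

## References

[1] Stephen Alstrup, Cyril Gavoille, Haim Kaplan, and Theis Rauhe. "Nearest common ancestors: A survey and a new algorithm for a distributed environment". In: *Theory of Computing Systems* 37 (2004).

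[2] Austin R. Benson, Ravi Kumar, and Andrew Tomkins. "On the relevance of irrelevant alternatives". In: *WWW*. 2016.

[3] Steven T. Berry. "Estimating discrete-choice models of product differentiation". In: *RAND Journal of Economics* 25 (1994).

[4] Nika Haghtalab et al. "Three strategies to success: Learning adversary models in security games". In: *IJCAI*. 2016.

[5] Bernhard Korte, László Lovász, and Rainer Schrader. *Greedoids*. Springer, 1991.

[6] Jimmy Q. Li et al. "The value of field experiments". In: *Management Science* 61 (2015).

[7] Chun Kai Ling and Hoon Oh. "Learning attacker utilities in nested-logit security games". Course project, Carnegie Mellon University, 2018.

[8] Daniel McFadden. "Modelling the choice of residential location". In: *Spatial Interaction Theory and Planning Models*. North-Holland, 1978.

[9] Jibang Wu, Weiran Shen, Fei Fang, and Haifeng Xu. "Inverse game theory for Stackelberg games: The blessing of bounded rationality". arXiv:2210.01380, 2022.

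[10] Xintong Yu, Will Ma, and Michael Zhao. "Experimental assortments for choice estimation and nest identification". arXiv:2602.16137, 2026.

## 6 Appendix

### 6.1 Constructing the orders

We give larger subtrees shorter codes, as in labeling schemes for nearest common ancestors [1].

*Proof of Lemma 7.* Refine the tree to a binary one in which the first two children of each original nest remain siblings. It suffices to treat this binary tree.

Let $J=\{2^i,\,3\cdot2^{i-1}:i\ge4\}=\{16,24,32,48,\dots\}$. Consecutive elements have ratio at most $3/2$, and for $j\ge16$,

$$2^{3j/2+2}\le\frac{4^j}{2j+1}\le\binom{2j}{j}.\tag{8}$$

Put $z=2^{19}\max(1,|J\cap[1,\log_2N]|)$. Let $z'$ be the least positive integer with $2^{z'}\ge\log_2N+z'+2$. The coefficient $\binom p{\lfloor p/2\rfloor}$ is nondecreasing in $p$ and at least $2^p/(p+1)$. Hence

$$\binom p{\lfloor p/2\rfloor}\ge n\qquad\text{whenever }n\le N\text{ and }p\ge\log_2n+z'.\tag{9}$$

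Let $\Delta=z+z'+1=O(\log\log N)$. We show by induction that any set $\Omega$ with $|\Omega|\ge\log_2n+\Delta$ works for a binary tree with $n\le N$ targets. If $n\le2^{18}$, give each target a different first element and always take $S=\Omega$. Assume now that $n>2^{18}$.

*Decomposition.* Call a node *large* if it contains more than $n/2^{18}$ targets. The large nodes form a subtree with fewer than $2^{18}$ leaves. Delete the two edges below each node that has two large children. This cuts the subtree into fewer than $2^{19}$ paths.

A *piece* is a child of a large node that is not itself large. The pieces partition the targets. For a piece $H$ with $n_H$ targets, let $j_H$ be the largest element of $J$ not exceeding $\log_2(n/n_H)-2$. It exists because $n/n_H\ge2^{18}$. By maximality, $n_H>n2^{-3j_H/2-2}$. So by (8), at most $\binom{2j}j$ pieces have $j_H=j$.

*Orders.* Divide $\Omega$ into one marker, $z$ tags, and a pool of $p\ge\log_2n+z'$ elements. Assign a different tag to each pair consisting of a path and an element of $J\cap[1,\log_2N]$. A piece $H$ receives the tag of its parent's path and $j_H$.

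Give pieces with the same tag distinct subsets of the pool, all of size $\min(j_H,\lfloor p/2\rfloor)$. There are enough subsets by the count above when $j_H\le p/2$, and by (9) otherwise. Let $U_H$ consist of the tag and the subset of $H$. No set $U_H$ contains another.

Every target of $H$ lists the tag first, then the subset, then the marker. At least $|\Omega|-j_H-2\ge\log_2n_H+\Delta$ elements remain. Order these by the induction hypothesis for $H$.

*Verification.* There are three kinds of nests.

- For a nest inside a piece, use the set $S$ supplied by induction.
- For a nest with two large children, use $S=\Omega$. The two sides contain different paths, so their tags are disjoint.
- For a large nest with a child $H$ that is a piece, use $S=\Omega\setminus U_H$. Targets of $H$ have the marker first in $S$. A target of the other child lies in a piece $H'\ne H$, and lists an element of $U_{H'}\setminus U_H$ before the marker. □

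### 6.2 Convergence rates

For a child $C$ of $\tau$, put $\theta_C=\gamma_\tau/\gamma_C\in(0,1]$ if $C$ is a nest, and $\theta_C=\gamma_\tau|w_C|$ if $C$ is a target. Then $\theta_C\beta_C(\mathbf x)=\gamma_\tau(V_C(\mathbf 0)-V_C(\mathbf x))$, and (1) and (2) become

$$\beta_\tau(\mathbf x)=-\log\sum_CD^{\mathbf 0}(C\mid\tau)\,e^{-\theta_C\beta_C(\mathbf x)},\tag{10}$$

$$\log D^{\mathbf x}(C\mid\tau)=\log D^{\mathbf 0}(C\mid\tau)-\theta_C\beta_C(\mathbf x)+\beta_\tau(\mathbf x).\tag{11}$$

Hats refer to a second attacker, and $\|\cdot\|$ is the supremum norm on $[0,1]^N$.

**Lemma 9.** *Take a design and a $\rho$-mixed attacker as in Theorem 5. Suppose $|\log D^{\mathbf x^j}(t)-\log\hat D^{\mathbf x^j}(t)|\le\xi$ for all $j,t$, and put $E_i=4\xi(4K)^i$. For every nest $\tau$ of height $i$ and every child $C$ of $\tau$,*

$$|\theta_C-\hat\theta_C|\,\beta_C(\mathbf 1)\le E_i,\qquad\|\theta_C\beta_C-\hat\theta_C\hat\beta_C\|\le E_i-8\xi,\qquad\|\beta_\tau-\hat\beta_\tau\|\le E_i-4\xi.$$

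*Proof.* We use induction on $i$. Let $\alpha_C=\theta_C-\hat\theta_C$ and

$$Y_C=\theta_C\beta_C-\hat\theta_C\hat\beta_C=\alpha_C\beta_C+\hat\theta_C(\beta_C-\hat\beta_C).$$

The last term vanishes if $C$ is a target. If $C$ is a nest, its norm is at most $E_{i-1}-4\xi$, by induction and $\hat\theta_C\le1$.

On the design, the log-probability of reaching any node differs between the attackers by at most $\xi$. Subtracting (11) for two children gives $|Y_C-Y_{C'}|\le4\xi$ there. Hence $|\alpha_C\beta_C-\alpha_{C'}\beta_{C'}|\le2E_{i-1}$ on the design.

Rigidity gives $|\alpha_A|\beta_A(\mathbf 1)\le2KE_{i-1}$ for the first child $A$. Comparing any child $C$ with $A$ at the strategy $\mathbf 1$ gives

$$|\alpha_C|\beta_C(\mathbf 1)\le(2K+2)E_{i-1}\le E_i.$$

By (5) and $K\ge2$,

$$\|Y_C\|\le(2K+3)E_{i-1}-4\xi\le E_i-8\xi.$$

Finally, the logarithms of the weights in (10) differ between the attackers by at most $2\xi$. So $\|\beta_\tau-\hat\beta_\tau\|\le\max_C\|Y_C\|+2\xi\le E_i-4\xi$. □

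*Proof of Theorem 5.* Set $\xi=\epsilon/(16(4K)^h)$, so that $\sum_{i\le h}E_i\le2E_h=\epsilon/2$. As in [4, 7], we use the multiplicative Chernoff bound and a union bound. With $m=O(\log(Nk/\delta)/(\rho\xi^2))$, all empirical frequencies are within a factor $e^{\xi/2}$ of the true probabilities, with probability at least $1-\delta$.

Output any attacker whose probabilities on the design are within this factor of the frequencies. The true attacker qualifies, so one exists, and Lemma 9 applies to it.

By (11), the error in $\log D^{\mathbf x}(C\mid\tau)$ is at most $2E_i$ at a nest of height $i$. The heights along a path are distinct, so summing gives $|\log\hat D^{\mathbf x}(t)-\log D^{\mathbf x}(t)|\le\epsilon$.

Now suppose every $w_t\le-\omega$. Passing from $\mathbf 0$ to $\mathbf 1$ lowers every utility, and hence every value, by at least $\omega$. Thus $\theta_C\beta_C(\mathbf 1)\ge\omega$, and Lemma 9 gives $|\hat\theta_C/\theta_C-1|\le E_i/\omega$. These relative errors sum to at most $\epsilon/(2\omega)\le1/2$ along any path. The product of the $\theta_C$ along the path to a nest $\tau$ is $1/\gamma_\tau$, and along the path to a target $t$ it is $|w_t|$. Each product therefore has relative error at most $e^{\epsilon/(2\omega)}-1\le\epsilon/\omega$.

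With $V_{\rm root}(\mathbf 0)=0$, we have $c_t=\sum\gamma_\tau^{-1}\log D^{\mathbf 0}(C\mid\tau)$, summed along the path to $t$. The absolute values of these logarithms add up to $-\log D^{\mathbf 0}(t)\le\log(1/\rho)$. Since $\gamma_\tau,\hat\gamma_\tau\ge1$,

$$|c_t-\hat c_t|\le\frac\epsilon\omega\log\frac1\rho+2h\xi\le\frac\epsilon\omega\log\frac1\rho+\epsilon.\qquad\square$$
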